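\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\textsc{Prompt Predictions without Discounting:\\ The Limit for Normal Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a prediction market can do without discounting although its experts' errors are correlated. Each of $n$ experts holds one signal, equal to the outcome plus an error. The errors are jointly normal and independent of the outcome, with a known nonsingular covariance. Call the covariance a \emph{network} if its inverse has non-positive off-diagonal entries and positive row sums.

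For networks, under every finite-variance prior and every fixed finite schedule, the logarithmic market scoring rule has a truthful Nash equilibrium. Moreover, \emph{every} Nash equilibrium is prompt: whenever a new expert enters, and at the close, the market shows the pooled posterior of all who have spoken. Among covariances that never give a signal zero weight, this class cannot be enlarged. Every other one has a schedule with no prompt equilibrium once signals are weak enough, for any prior with exponential moments and any strictly proper rule meeting mild continuity and growth conditions. With a normal prior and $m$ independent panels of such experts, there is a schedule on which Ban's discounted logarithmic rule must shrink the stakes exponentially in $m$.
\end{abstract}

\section{Introduction}

A forum that pays experts for predictions is useful to the extent that they say what they know, and say it early.

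Take the analysts who cover a company's earnings. They read the same filings and attend the same briefings, and some of them share a valuation model. Their errors are therefore correlated, and not equally so for all pairs. Suppose they are paid by the logarithmic market scoring rule (LMSR) of \citet{Hanson}: an analyst who moves the public prediction from $p'$ to $p$ earns $\log p(x)-\log p'(x)$ when the outcome is $x$. An analyst who will speak again may gain by misleading her colleagues first and correcting them later.

\citet{Ban} determined when this happens for two experts with jointly normal errors and a normal prior. He also proposed a remedy, \emph{discounting}, which scales scores down over time. The remedy has a price, since late experts are left with little at stake. We determine how far the undiscounted market can be taken with any number of experts, and we bound from below the price of going further.

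\subsection{The Problem with Testing Small Groups}

One might hope to certify a large forum by checking its experts a few at a time. This does not work.

\begin{example}\label{small}
There are $n\ge3$ analysts with jointly normal errors of variance $2$. Every two errors have covariance $1$, except Alice's and Bob's, whose covariance is $1-\delta$, where $\frac1{n-1}<\delta<\frac1{n-2}$. Any $n-1$ of the analysts, left to themselves, have a truthful LMSR equilibrium under every prior and schedule.

Question: Is the same true of all $n$?

Answer: \textsc{No}. There are a normal prior and a schedule for which no equilibrium is truthful. We verify both statements in Section~\ref{withdiscount}.
\end{example}

\subsection{Goals of the Classification}

We want a guarantee that an organizer can rely on knowing only how the errors are related. It should hold for
\begin{enumerate}
\item \textsc{Any prior}: The outcome may be binary, normal, or anything else of finite variance.
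\item \textsc{Any schedule}: Experts may speak in any fixed order, any finite number of times.
\item \textsc{Any equilibrium}: A truthful equilibrium is of limited comfort if other equilibria involve delay. Experts should be free to pass, to randomize, and to misstate their confidence or the shape of their belief.
\end{enumerate}

\subsection{Our Results}

Each expert holds one signal, and the errors are $N(0,\Sigma)$, independently of the outcome. We call $\Sigma$ a \emph{network} if $\Sigma^{-1}$ has non-positive off-diagonal entries and positive row sums. Play is \emph{prompt} if the market shows the pooled posterior of all previous speakers whenever a new expert is about to enter, and at the close.

\begin{enumerate}
\item \textsc{Networks need no discounting} (Theorem~\ref{main}). For every prior and schedule, the LMSR has a truthful Nash equilibrium, and all its Nash equilibria are prompt and give the same expected rewards. The truthful equilibrium is perfect Bayesian if the outcome is binary, or if predictions are restricted as in Ban's model.
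\end{enumerate}
The two lower bounds assume that $\Sigma$ is \emph{generic}, meaning that no signal has zero weight in any pooled posterior.
\begin{enumerate}\setcounter{enumi}{1}
\item \textsc{Other rules do not reach further} (Theorem~\ref{anyrule}). If $\Sigma$ is not a network, there is a schedule of $n+1$ turns with no prompt equilibrium once the errors are scaled up sufficiently. This holds for every prior with all exponential moments, and every strictly proper rule meeting mild continuity and growth conditions.
\item \textsc{Beyond networks the discount is exponential} (Theorem~\ref{expo}). Fix a normal prior, and take $m$ independent panels whose covariance $\Sigma$ is not a network. On a suitable schedule, a discounted LMSR has a prompt equilibrium only if its final stakes are $e^{-\Omega(m)}$ times its initial stakes.
\end{enumerate}
So a generic covariance meets all three goals under the LMSR exactly when it is a network (Corollary~\ref{iff}), which can be checked by one matrix inversion.

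The main difficulty is the third goal. Under arbitrary strategies, beliefs given the history are not normal, even if the prior is. We show that in a network, whatever the earlier experts do, a newcomer's signal is worth at least as much as it would be had they disclosed everything (Proposition~\ref{key}).

\subsection{Related Literature}

\citet{Chen} showed that with signals independent given the outcome, LMSR equilibria reveal information at once. \citet{KS23} gave an information-theoretic treatment of that case, and suggested looking at wider classes of signals. Unconditionally independent signals instead lead to delay \citep{Gao}. \citet{Ostrovsky} proves eventual aggregation, rather than promptness, for separable securities. \citet{KS18} and \citet{ACWX} give algorithms for the Alice-Bob-Alice game.

\citet{CW} prove that all equilibria are prompt when signals are strict \emph{strong substitutes}. Our notion of promptness follows their ``all-rush'' equilibria. Their condition ranges over all joint garblings of several signals, and networks can violate it (Example~\ref{notsubs}). We use only garblings that separate experts can produce. The final step of our argument, that the amounts experts can secure exhaust the total reward, follows \citet{Chen} and \citet{CW}.

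For correlated normal signals, the closest work is \citet[Propositions 5 and 13]{Ban}, together with the random-walk model of \citet{BAM}. Both ask whether truth is a best response to truth when beliefs are normal and only the mean can be misreported. Our lower bounds use Ban's deviation, in which Alice shifts her signal and later corrects Bob.

Network covariances are those of Gaussian free fields, and Lemma~\ref{weights}(a) is classical potential theory \citep[see][]{DMS}. Sign conditions of this kind are known to give diminishing returns to a single decision maker who chooses measurements \citep{MGS,MS,LMS}. We also use the rectangle property of communication protocols, the FKG inequality \citep{FKG,KR}, and the comparison of experiments of \citet{Lehmann}; see also \citet{QS}.

Section~\ref{formulation} sets up the game. Section~\ref{networks} treats networks, and Section~\ref{lower} gives the lower bounds. Section~\ref{discussion} concludes, and shows why each expert is limited to one signal. The longer proofs are in the Appendix.

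\section{Problem Formulation}\label{formulation}

\subsection{Basics}

A real outcome $X$ has prior $\pi$. Throughout, a prior has finite variance and is not a point mass. Expert $i\in[n]=\{1,\dots,n\}$ privately sees
\[
A_i=X+\varepsilon_i,
\]
where $\varepsilon\sim N(0,\Sigma)$ is independent of $X$, and $\Sigma$ is positive definite. A \emph{schedule} assigns each turn $t=1,\dots,T$ to an expert, and gives every expert a turn. The prior, covariance and schedule are common knowledge.

A \emph{prediction} $p$ is a distribution with a positive density with respect to $\pi$. We write $p(x)$ for that density.\footnote{Predictions form a Borel subset of $L^1(\pi)$, and we fix a jointly measurable version of $(p,x)\mapsto p(x)$. Densities with respect to Lebesgue or counting measure, where they exist, give the same LMSR rewards.} The market starts at $p_0=\pi$. At turn $t$ the scheduled expert publicly announces $p_t$, for which she earns $S(p_t,X)-S(p_{t-1},X)$. She \emph{passes} by announcing $p_{t-1}$. Unless stated otherwise, $S(p,x)=\log p(x)$. Expert $i$'s total reward is $U_i$.

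A strategy is a measurable function of the expert's signal, the past predictions, and a private random seed $R_i$. The seeds are independent of each other and of $(X,\varepsilon)$. An \emph{equilibrium} is a Nash equilibrium: each $\E U_i$ is defined, possibly infinite, and no expert has a deviation whose expected reward is defined and larger. We write $I$ for mutual information, $\KL$ for relative entropy, and $\varphi,\Phi$ for the standard normal density and distribution function.

\subsection{Inferences from Predictions}

For a nonempty set $J$ of experts, let $\Sigma_J$ be the covariance of their errors, and put
\[
Q^J=\Sigma_J^{-1},\qquad u^J=Q^J\one,\qquad \tau_J=\one^\top Q^J\one>0,\qquad \theta_J=\sum_{i\in J}u_i^JA_i .
\]
We call $u_i^J$ the \emph{weight} of $i$ in $J$. Define $\pi_{\theta,\tau}(dx)\propto e^{\theta x-\tau x^2/2}\,\pi(dx)$. For fixed $\tau$, distinct $\theta$ give distinct distributions. By Bayes' rule, the \emph{pooled posterior} given $A_J=(A_i)_{i\in J}$ is
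\[
P_J=\pi_{\theta_J,\tau_J},\qquad P_\emptyset=\pi .
\]
We write $P_J^c=\pi_{\theta_J+c,\tau_J}$ for this posterior \emph{tilted} by $c$. Overstating $A_i$ by $d$ tilts $P_J$ by $u_i^Jd$.

For $\tau>0$, the logarithm of the normalizer of $\pi_{\theta,\tau}$ lies between $\theta\,\E X-\tau\,\E X^2/2$ and $\theta^2/(2\tau)$. Hence $\log P_J^c(X)$ is integrable, and $I(X;A_J)=\E\log P_J(X)$ is finite.

We call $\Sigma$ \emph{generic} if $u_i^J\ne0$ for all $i\in J\subseteq[n]$. Almost every $\Sigma$ is generic. This is Ban's assumption that a signal can be recovered from a truthful prediction, imposed for every order of speaking.

\subsection{Truthfulness and Promptness}

Let $J_t$ be the set of experts who have had a turn up to and including $t$. A strategy profile is \emph{truthful} if $p_t=P_{J_t}$ almost surely for every $t$. It is \emph{prompt} if this holds for $t=T$, and for every $t$ such that $t+1$ is some expert's first turn.

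Truthful profiles are prompt. We cannot ask that all equilibria be truthful: when an expert has two turns in a row, for instance, the first of the two predictions cancels out of every reward.

\section{Which Errors Need No Discounting?}\label{networks}

\subsection{Networks}

Let $Q=\Sigma^{-1}$ and $u=Q\one$. Then $\Sigma$ is a \emph{network} if $Q_{ij}\le0$ for all $i\ne j$ and $u_i>0$ for all $i$. The name comes from the identity
\[
\varepsilon^\top Q\varepsilon=\sum_iu_i\varepsilon_i^2+\sum_{i<j}(-Q_{ij})(\varepsilon_i-\varepsilon_j)^2 .
\]
Each signal is tied to the truth with strength $u_i$, and to signal $j$ with strength $-Q_{ij}$. The ties may form any weighted graph. So networks have $n(n+1)/2$ free parameters, where independent errors have $n$.

Two experts form a network iff $0\le\Sigma_{12}<\min(\Sigma_{11},\Sigma_{22})$. Independent networks together form a network. Adding a common error to a network also leaves a network, because for $\gamma\ge0$ and $v=M^{-1}\one$,
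\begin{equation}\label{common}
(M+\gamma\one\one^\top)^{-1}=M^{-1}-\frac{\gamma\,vv^\top}{1+\gamma\one^\top v},
\qquad\text{with row sums}\quad\frac{v}{1+\gamma\one^\top v}.
\end{equation}
This covers all hierarchies of shared errors, such as a market-wide error plus a brokerage error plus a personal one.

What matters strategically is that in a network, an expert's weight never rises as others speak.

\begin{lemma}\label{weights}
(a) If $\Sigma$ is a network, so is every $\Sigma_J$, and $0<u_i^K\le u_i^J$ whenever $i\in J\subseteq K$.

(b) If $\Sigma$ is generic and not a network, there are $J$, $i\in J$ and $j\notin J$ with $|u_i^{J\cup\{j\}}|>|u_i^J|$.
\end{lemma}
\begin{proof}See Appendix~\ref{app-weights}.\end{proof}

\subsection{A Truthful Equilibrium}

Let the experts keep track of a \emph{claim} $\hat a_i$ for everyone who has spoken. A prediction by $i$ at turn $t$ is \emph{legible} if it equals $\pi_{\theta,\tau_{J_t}}$ for some $\theta$. It then sets $\hat a_i$ to the unique value for which $\theta=\sum_{l\in J_t}u_l^{J_t}\hat a_l$. The \emph{candid} strategy makes the legible prediction that claims one's true signal, as long as all past predictions were legible. Otherwise it passes.

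\begin{proposition}\label{exists}
If $\Sigma$ is a network, then for every prior and schedule the candid strategies form a truthful equilibrium of the LMSR.
\end{proposition}
\begin{proof}See Appendix~\ref{app-exists}.\end{proof}

\begin{remark}
Passing after an illegible prediction is a threat, and we do not claim that it is credible. It is not needed when all allowed predictions are legible. That is so in Ban's model, and it is automatic for a two-valued outcome. In these cases, let each expert believe the current claims of the others. The same proof then applies from every history, so the equilibrium is perfect Bayesian in Ban's sense.
\end{remark}

\subsection{All Equilibria}

Number the experts in the order of their first turns, and write $A_{<j}=(A_1,\dots,A_{j-1})$.

\begin{proposition}\label{key}
Let $\Sigma$ be a network. Let experts $1,\dots,j-1$ use arbitrary strategies, and let $H$ be the sequence of predictions before $j$'s first turn. Then, for every prior,
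\[
I(X;A_j\mid H)\ \ge\ I(X;A_j\mid A_{<j}).
\]
If equality holds, the law of $X$ given $H$ is almost surely $P_{[j-1]}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app-key}.\end{proof}

The idea is that a history reweights each earlier signal separately, which preserves the attraction between signals. Raising the outcome therefore raises $A_j$ in two ways: directly, and through whatever remains unknown about the earlier signals. Full disclosure leaves only the direct effect.

The reweighting must be separate. A function of two signals can break the inequality.

\begin{example}\label{notsubs}
Let three errors have unit variance and be independent, except that $\Cov(\varepsilon_2,\varepsilon_3)=\frac12$. This is a network, with $\theta_{[2]}=A_1+A_2$ and $\theta_{[3]}=A_1+\frac23A_2+\frac23A_3$. The sum $B=A_1+A_2$ determines $P_{[2]}$, but $(B,A_3)$ does not determine $P_{[3]}$. So $I(X;B)=I(X;A_{[2]})$ and $I(X;B,A_3)<I(X;A_{[3]})$. Subtracting,
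\[
I(X;A_3\mid B)<I(X;A_3\mid A_1,A_2).
\]
Under every prior, these signals violate the inequality that defines strong substitutes in \citet{CW}.
\end{example}

\begin{theorem}\label{main}
Let $\Sigma$ be a network. For every prior and schedule, the LMSR has a truthful equilibrium. Every equilibrium is prompt, and gives expert $j$ the expected reward $I(X;A_j\mid A_{<j})$.
\end{theorem}

\begin{proof}
Existence is Proposition~\ref{exists}. Fix any equilibrium. Always passing earns $0$, so $\E U_j\ge0$ and each $U_j$ has an integrable negative part. The rewards add up to
\[
\log p_T(X)=\log P_{[n]}(X)+\log\frac{p_T(X)}{P_{[n]}(X)} .
\]
The first term is integrable, and the ratio in the second has mean $1$. So every $U_j$ is integrable, and
\begin{equation}\label{total}
\sum_j\E U_j=I(X;A_{[n]})-\E\KL(P_{[n]}\,\|\,p_T).
\end{equation}

Let $t_j$ be $j$'s first turn, $H_j$ the history before it, and $q_j$ the law of $X$ given $H_j$. Expert $j$ could announce the law of $X$ given $(H_j,A_j)$ at $t_j$, and pass afterwards. This is an allowed prediction, being a mixture of pooled posteriors. Hence
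\begin{equation}\label{secure}
\E U_j\ \ge\ I(X;A_j\mid H_j)+\E\KL(q_j\,\|\,p_{t_j-1})\ \ge\ I(X;A_j\mid A_{<j}),
\end{equation}
where the last step is Proposition~\ref{key}. By the chain rule, the right-hand sides add up to $I(X;A_{[n]})$. Comparing with \eqref{total}, we get $p_T=P_{[n]}$ almost surely, and equality throughout \eqref{secure}. Thus $p_{t_j-1}=q_j$, and $q_j=P_{[j-1]}$ by the equality case of Proposition~\ref{key}.
\end{proof}

\section{Lower Bounds for Other Errors}\label{lower}

Let $\Sigma$ be generic and not a network. Take $J,i,j$ from Lemma~\ref{weights}(b), call $i$ Alice and $j$ Bob, and put
\[
K=J\cup\{j\},\qquad w=u_i^K/u_i^J,\qquad |w|>1 .
\]
The \emph{exposed schedule} has $n+1$ turns. First the members of $J$ speak once each, Alice last. Then come Bob, Alice again, and the remaining experts once each. If Alice tilts her first prediction by $c$, a trusting Bob tilts his by $wc$.

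\subsection{With Any Scoring Rule}

Suppose $\E e^{\theta X}<\infty$ for all real $\theta$, so that $\pi_{\theta,\tau}$ is also defined at $\tau=0$. Let $S$ be a scoring rule, defined on any class of predictions that includes all $\pi_{\theta,\tau}$. Its divergence is $D(q,p)=\E_{x\sim q}[S(q,x)-S(p,x)]$. It is strictly proper if $D(q,p)>0$ for $p\ne q$. We call $S$ \emph{regular} if
\begin{enumerate}
\item $D(\pi_{\theta,\tau},\pi_{\theta',\tau})$ is finite and jointly continuous in $(\theta,\theta',\tau)\in\R^2\times[0,\infty)$, and
\item $S(\pi,X)$ is integrable, and for each $\tau>0$, $|S(\pi_{\theta,\tau},x)|$ is bounded by a polynomial in $|\theta|$ and $|x|$.
\end{enumerate}
The logarithmic rule is regular for every such prior. The quadratic rule is regular for normal priors and for finitely supported ones.

\begin{theorem}\label{anyrule}
Let $\Sigma$ be generic and not a network, let $\pi$ have all exponential moments, and let $S$ be regular and strictly proper. For all sufficiently large $\sigma$, the market with rule $S$, error covariance $\sigma^2\Sigma$ and the exposed schedule has no prompt equilibrium.
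\end{theorem}
\begin{proof}See Appendix~\ref{app-lower}.\end{proof}

Scaling a network leaves a network. So among generic covariances, no fixed regular strictly proper rule is prompt at all noise levels and schedules on a larger class than the logarithmic rule is.

\subsection{With Discounting}\label{withdiscount}

Ban's mechanism fixes a positive non-increasing function $k$, and pays $k(t)S(p_t,X)-k(t-1)S(p_{t-1},X)$ for turn $t$.\footnote{Ban normalizes the score differently. Adding a function of $x$ alone to $S$ changes each reward by an amount that no strategy affects.} Consider $m$ panels of $n$ experts, all predicting the same outcome. Errors have covariance $\Sigma$ within a panel, and are independent across panels. If $\Sigma$ is a network, then $k\equiv1$ works for every $m$, by Theorem~\ref{main}.

\begin{theorem}\label{expo}
Let $\Sigma$ be generic and not a network, let $\tau=\one^\top\Sigma^{-1}\one$, and let the prior be $N(0,1/\tau_0)$. Let $m$ independent panels speak one after another, each in its exposed schedule. If the discounted LMSR has a prompt equilibrium, then
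\[
\frac{k(1)}{k(T)}\ \ge\ \frac{w^{2m}}{1+m\tau/\tau_0}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app-lower}.\end{proof}

For example, take pairs with unit variances and correlation $\rho<0$, so that $w=1/(1+\rho)$. A single pair with an uninformative prior is truthful down to $\rho=-\frac12$ \citep[Corollary 6]{Ban}. Yet many pairs need an exponential discount, however close $\rho$ is to zero. The reason is that the earlier panels give the later ones a sharp prior.

\begin{corollary}\label{iff}
For generic $\Sigma$, the following are equivalent.
\begin{enumerate}
\item $\Sigma$ is a network.
\item For every prior and schedule, the LMSR has an equilibrium, and all its equilibria are prompt.
\item For every normal prior and every schedule, the LMSR has a prompt equilibrium.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{main} gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If $\Sigma$ is not a network, Theorem~\ref{expo} with $m=1$, $k\equiv1$ and $\tau_0>\tau/(w^2-1)$ contradicts 3.
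\end{proof}

We can now verify Example~\ref{small}. There $\Sigma_J=M+\one\one^\top$, where $M$ is the identity except for Alice-Bob entries $-\delta$, if both belong to $J$. By \eqref{common} all weights are positive, and only the Alice-Bob entry of $Q^J$ can be positive off the diagonal. That entry is
\[
\frac{\delta}{1-\delta^2}-\frac{1}{(1-\delta)\bigl[(|J|-1)(1-\delta)+2\bigr]},
\]
which has the sign of $\delta(|J|-1)-1$. So every proper subset of the analysts is a network, while the whole group is generic and not a network. Theorem~\ref{main} and Corollary~\ref{iff} give the two statements.

\section{Discussion}\label{discussion}

\subsection{Conclusions}

For experts with one signal each and generic normal errors, networks are exactly the covariances on which the undiscounted LMSR can be relied upon under every prior and schedule. On networks the guarantee covers every Nash equilibrium. Outside them, a regular scoring rule fails on some schedule when signals are weak, and the discount that the logarithmic rule needs compounds from panel to panel. We leave open whether the truthful equilibrium can be made perfect when the outcome has more than two values and predictions are unrestricted.

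\subsection{Experts with Several Signals}

Our proofs do not go through the reduction to Alice-Bob-Alice subgames in \citet[Theorem 15]{Ban}, which is stated for experts who may receive several signals. The following example shows that candid play can fail for such experts, even in a network. It also shows that the reduction fails if each subgame is judged alone, after a truthful history.

\begin{example}
Let the prior be $N(0,\frac1{10})$. Four errors have unit variance and are independent, except that $\Cov(\varepsilon_3,\varepsilon_4)=\frac12$. The schedule is Alice, Bob, Alice, Carol, Alice. Bob holds $A_2$ and Carol holds $A_4$. Alice receives $A_1$ before turn 1 and $A_3$ before turn 3. All weights are $1$ until turn 4, when they become $(1,1,\frac23,\frac23)$.

Suppose Alice claims $A_1+c$, then claims $A_3+c'$, and finally announces the true posterior, while the others trust her. Here $\KL(P_J\|P_J^c)=c^2/(2(10+\tau_J))$, so twice her expected gain is
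\[
\Bigl[\frac{c^2}{12}-\frac{c^2}{11}\Bigr]+\Bigl[\frac{(c+\frac23c')^2}{40/3}-\frac{(c+c')^2}{13}\Bigr].
\]
The first bracket is the first subgame. The second bracket, with $c=0$, is the second subgame after a truthful history. Neither is ever positive. But $c'=-c\neq0$ gives $c^2(\frac1{120}-\frac1{132})>0$. Alice's middle prediction is then exactly right, yet it leaves Carol mistaken about the two signals behind it.
\end{example}

\begin{thebibliography}{99}\small
\bibitem[Anunrojwong et~al.(2019)]{ACWX} J.~Anunrojwong, Y.~Chen, B.~Waggoner and H.~Xu. Computing equilibria of prediction markets via persuasion. \emph{WINE}, 2019. arXiv:2009.03607.
\bibitem[Ban(2018)]{Ban} A.~Ban. Strategy-proof incentives for predictions. \emph{WINE}, 2018. Full version arXiv:1805.04867.
\bibitem[Ban et~al.(2017)]{BAM} A.~Ban, Y.~Azar and Y.~Mansour. The strategy of experts for repeated predictions. arXiv:1710.00537, 2017.
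\bibitem[Chen et~al.(2010)]{Chen} Y.~Chen, S.~Dimitrov, R.~Sami, D.~M. Reeves, D.~M. Pennock, R.~D. Hanson, L.~Fortnow and R.~Gonen. Gaming prediction markets: Equilibrium strategies with a market maker. \emph{Algorithmica} 58:930--969, 2010.
\bibitem[Chen and Waggoner(2016)]{CW} Y.~Chen and B.~Waggoner. Informational substitutes. \emph{FOCS}, 2016. Updated version arXiv:1703.08636.
\bibitem[Dellacherie et~al.(2014)]{DMS} C.~Dellacherie, S.~Mart\'inez and J.~San Mart\'in. \emph{Inverse M-Matrices and Ultrametric Matrices}. Springer, 2014.
\bibitem[Fortuin et~al.(1971)]{FKG} C.~M. Fortuin, P.~W. Kasteleyn and J.~Ginibre. Correlation inequalities on some partially ordered sets. \emph{Comm. Math. Phys.} 22:89--103, 1971.
\bibitem[Gao et~al.(2013)]{Gao} X.~A. Gao, J.~Zhang and Y.~Chen. What you jointly know determines how you act: Strategic interactions in prediction markets. \emph{EC}, 2013.
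\bibitem[Hanson(2003)]{Hanson} R.~Hanson. Combinatorial information market design. \emph{Information Systems Frontiers} 5:107--119, 2003.
\bibitem[Karlin and Rinott(1980)]{KR} S.~Karlin and Y.~Rinott. Classes of orderings of measures and related correlation inequalities I. \emph{J. Multivariate Anal.} 10:467--498, 1980.
\bibitem[Kong and Schoenebeck(2018)]{KS18} Y.~Kong and G.~Schoenebeck. Optimizing Bayesian information revelation strategy in prediction markets: The Alice Bob Alice case. \emph{ITCS}, 2018.
\bibitem[Kong and Schoenebeck(2023)]{KS23} Y.~Kong and G.~Schoenebeck. False consensus, information theory, and prediction markets. \emph{ITCS}, 2023. arXiv:2206.02993.
\bibitem[Lehmann(1988)]{Lehmann} E.~L. Lehmann. Comparing location experiments. \emph{Ann. Statist.} 16:521--533, 1988.
\bibitem[Liang et~al.(2022)]{LMS} A.~Liang, X.~Mu and V.~Syrgkanis. Dynamically aggregating diverse information. \emph{Econometrica} 90, 2022. arXiv:1910.07015.
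\bibitem[Ma et~al.(2012)]{MGS} Y.~Ma, R.~Garnett and J.~Schneider. Submodularity in batch active learning and survey problems on Gaussian random fields. arXiv:1209.3694, 2012.
\bibitem[Mahalanabis and \v{S}tefankovi\v{c}(2012)]{MS} S.~Mahalanabis and D.~\v{S}tefankovi\v{c}. Subset selection for Gaussian Markov random fields. arXiv:1209.5991, 2012.
\bibitem[Ostrovsky(2012)]{Ostrovsky} M.~Ostrovsky. Information aggregation in dynamic markets with strategic traders. \emph{Econometrica} 80, 2012.
\bibitem[Quah and Strulovici(2009)]{QS} J.~K.-H. Quah and B.~Strulovici. Comparative statics, informativeness, and the interval dominance order. \emph{Econometrica} 77, 2009.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{weights}}\label{app-weights}

\begin{proof}
Let $j\in K$ and $J=K\setminus\{j\}$. The Schur complement formula gives the first identity below, for $i,l\in J$. Summing it over $l$, and then over $i$, gives the other two.
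\begin{equation}\label{schur}
Q^J_{il}=Q^K_{il}-\frac{Q^K_{ij}Q^K_{jl}}{Q^K_{jj}},\qquad
u_i^J=u_i^K-\frac{Q^K_{ij}\,u_j^K}{Q^K_{jj}},\qquad
\tau_J=\tau_K-\frac{(u_j^K)^2}{Q^K_{jj}} .
\end{equation}

(a) If $\Sigma_K$ is a network, \eqref{schur} gives $Q^J_{il}\le0$ for $i\ne l$, and $u_i^J\ge u_i^K>0$. Remove experts one at a time.

(b) Suppose there are no such $J,i,j$. We show by induction on $|K|$ that every $\Sigma_K$ is a network. This is clear for $|K|=1$. For distinct $i,j\in K$, the supposition and the induction hypothesis give $u_i^K\le|u_i^{K\setminus\{j\}}|=u_i^{K\setminus\{j\}}$. By \eqref{schur},
\begin{equation}\label{signs}
Q^K_{ij}\,u_j^K\le0\qquad\text{for all distinct }i,j\in K .
\end{equation}
Suppose some $u_j^K<0$. As $\tau_K>0$, some $u_i^K>0$. Applying \eqref{signs} in both orders gives $Q^K_{ij}=0$. Then \eqref{schur} gives $u_j^{K\setminus\{i\}}=u_j^K<0$, contrary to the induction hypothesis. Since $\Sigma$ is generic, all weights in $K$ are therefore positive. Now \eqref{signs} shows that $\Sigma_K$ is a network.
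\end{proof}

\section{Proof of Proposition \ref{exists}}\label{app-exists}

\begin{proof}
The candid profile is truthful by construction. Let expert $i$, with turns $t_1<\dots<t_\ell$, use any strategy while the others are candid. Write $P_r$ for $P_{J_{t_r}}$, and let $\mathcal F_r$ be generated by $A_{J_{t_r}}$ and $R_i$. The law of $X$ given $\mathcal F_r$ is $P_r$, and all predictions up to turn $t_r$ are $\mathcal F_r$-measurable. Her candid reward is $U_i^*=\log P_1(X)-\log p_{t_1-1}(X)$, which is integrable.

Let $L$ be the first $r$ at which she makes an illegible prediction, with $L=\ell$ if there is none. The events $\{L=r\}$ and $\{L>r\}$ belong to $\mathcal F_r$. Between $t_L$ and $t_\ell$ everyone else passes, so her rewards from $t_L$ on add up to $\log p_{t_\ell}(X)-\log p_{t_L-1}(X)$. Rearranging,
\begin{equation}\label{split}
U_i-U_i^*=\sum_{r=1}^{\ell-1}1_{\{L>r\}}\log\Bigl(\frac{p_{t_r}(X)}{P_r(X)}\cdot\frac{P_{r+1}(X)}{p_{t_{r+1}-1}(X)}\Bigr)
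+\sum_{r=1}^{\ell}1_{\{L=r\}}\log\frac{p_{t_\ell}(X)}{P_r(X)} .
\end{equation}
We show that each summand $Z$ has $\E e^Z\le1$. As $Z\le e^Z-1$, it then has an integrable positive part and $\E Z\le0$, which proves the proposition.

On $\{L=r\}$ she learns nothing between $t_r$ and $t_\ell$, so $p_{t_\ell}$ is determined by $\mathcal F_r$. The ratio in the second sum therefore has conditional mean $1$.

On $\{L>r\}$, let $\hat a_i$ be her claim at $t_r$, and put
\[
c=u_i^{J_{t_r}}(\hat a_i-A_i),\qquad \alpha=u_i^{J_{t_{r+1}}}\big/u_i^{J_{t_r}} .
\]
Then $c$ is $\mathcal F_r$-measurable, and $0<\alpha\le1$ by Lemma~\ref{weights}(a). The prediction $p_{t_r}$ is $P_r$ tilted by $c$. Since $J_{t_{r+1}-1}=J_{t_{r+1}}$, the prediction $p_{t_{r+1}-1}$ is $P_{r+1}$ tilted by $\alpha c$. Let $M_r(b)=\int e^{bx}P_r(dx)$, which is finite for all $b$. The ratio in the first sum of \eqref{split} equals
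\[
e^{(1-\alpha)cX}\,\frac{M_{r+1}(\alpha c)}{M_r(c)} .
\]
By Jensen's inequality, its mean given $\mathcal F_{r+1}$ is
\[
\frac{M_{r+1}((1-\alpha)c)\,M_{r+1}(\alpha c)}{M_r(c)}\le\frac{M_{r+1}(c)^{1-\alpha}M_{r+1}(c)^{\alpha}}{M_r(c)}=\frac{M_{r+1}(c)}{M_r(c)} .
\]
The right-hand side has mean $1$ given $\mathcal F_r$.
\end{proof}

\section{Proof of Proposition \ref{key}}\label{app-key}

We use the FKG inequality in the following form \citep{KR}. Suppose a probability density $f$ on $\R^j$, with respect to a product of $\sigma$-finite measures, satisfies $f(a\vee b)f(a\wedge b)\ge f(a)f(b)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Then any two square-integrable, coordinatewise non-decreasing functions have non-negative covariance.

We first prove a lemma that compares a signal with a normal one. Its hypothesis is Lehmann's order, and its proof is his quantile-matching argument, applied to the logarithmic score.

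\begin{lemma}\label{compare}
Let $X$ have finite variance, and let $Y=sX+N$, where $s>0$ and $N$ is standard normal and independent of $X$. Let $C$ have, given $X=x$, a positive Lebesgue density, specified for every real $x$. Put $z(x,c)=\Phi^{-1}(\Pr(C>c\mid X=x))$. If $z(x,c)-sx$ is continuous and non-decreasing in $x$ for every $c$, then $I(X;C)\ge I(X;Y)$.
\end{lemma}

\begin{proof}
Both $C$ and $Y$ have continuous, strictly increasing distribution functions. So there is an increasing bijection $g$ of $\R$ such that $\tilde Y=g(C)$ has the law of $Y$. Fix $y=g(c)$, and let
\[
\Delta(x)=\Pr(\tilde Y>y\mid X=x)-\Pr(Y>y\mid X=x)=\Phi(z(x,c))-\Phi(sx-y).
\]
Then $\E\Delta(X)=0$, and $\Delta(x)$ has the sign of the continuous non-decreasing function $z(x,c)-sx+y$. That function must therefore vanish at some $x_0$, and $(x-x_0)\Delta(x)\ge0$ for all $x$. Hence
\[
\E\bigl[X(1_{\{\tilde Y>y\}}-1_{\{Y>y\}})\bigr]=\E[(X-x_0)\Delta(X)]\ge0 .
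\]
Integrate over $y$. Fubini's theorem applies because $\E|X||\tilde Y-Y|<\infty$, and gives $\E[X\tilde Y]\ge\E[XY]$.

Let $f$ be the common density of $Y$ and $\tilde Y$. By Jensen's inequality $0\le-\log f(y)\le-\E\log\varphi(y-sX)$, so $\log f(Y)$ is integrable. For each $y$, the function $x\mapsto\varphi(y-sx)/f(y)$ is a probability density with respect to the law of $X$. Since the logarithmic score is proper,
\[
I(X;C)=I(X;\tilde Y)\ \ge\ \E\log\frac{\varphi(\tilde Y-sX)}{f(\tilde Y)}
=\E\log\frac{\varphi(Y-sX)}{f(Y)}+s\,\E[X(\tilde Y-Y)]\ \ge\ I(X;Y).\qedhere
\]
\end{proof}

We turn to the proposition.

\begin{proof}
Only experts $1,\dots,j$ are involved. Write $A=A_{[j]}$, $Q=Q^{[j]}$ and $u=u^{[j]}$. By Lemma~\ref{weights}(a), $Q$ is non-positive off the diagonal and $u$ is positive. Put $q=Q_{jj}$ and $s=u_j/\sqrt q>0$. Let $Y=sX+N$, with $N$ standard normal and independent of everything else.

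\smallskip\noindent\emph{Step 1: A history reweights the signals separately.}
Consider a reference law under which $X\sim\pi$, each $A_i$ has density $\psi(a)=\frac12e^{-|a|}$, the seeds have their usual laws, and all of these are independent. Let $H$ be generated by the given strategies.

Under the reference law, $X$ and the pairs $(A_i,R_i)$ stay independent given $H$. This follows by induction on turns. Given the earlier predictions, the next one is a function of a single pair, so conditioning on it changes only that pair's law. The laws of $X$ and $A_j$ never change. Let $\nu_i^h$ be the reference law of $A_i$ given $H=h$.

The true law has a positive density with respect to the reference law, proportional to
\[
\exp\bigl(-\tfrac12(a-x\one)^\top Q(a-x\one)\bigr)\Big/\prod_{i\le j}\psi(a_i).
\]
By Bayes' rule, for almost every $h$, the true law of $A$ given $H=h$ and $X=x$ is
\begin{equation}\label{mux}
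\mu_x(da)\ \propto\ \exp\Bigl(-\tfrac12a^\top Qa+x\,u^\top a+\sum_{i<j}|a_i|\Bigr)\prod_{i<j}\nu_i^h(da_i)\;da_j .
\end{equation}
Fix such an $h$, for which also $\E[X^2\mid H=h]<\infty$. Since $Q$ is positive definite, \eqref{mux} defines a law for every real $x$. This law has all exponential moments, so we may differentiate in $x$ under the integral.

\smallskip\noindent\emph{Step 2: Given the history, $A_j$ is at least as informative as $Y$.}
The only terms in the exponent of \eqref{mux} that involve two coordinates are $-Q_{il}a_ia_l$, with $-Q_{il}\ge0$. So the FKG inequality applies to $\mu_x$. Let $G(x,c)=\mu_x(a_j>c)$ and $z=\Phi^{-1}(G(x,c))$. With covariances taken under $\mu_x$,
\begin{equation}\label{fkg}
\frac{\partial G}{\partial x}=\sum_{i\le j}u_i\Cov(1_{\{A_j>c\}},A_i)\ \ge\ u_j\Cov(1_{\{A_j>c\}},A_j).
\end{equation}
Under $\mu_x$ we have $A_j=W+\eta/\sqrt q$, where $W=(xu_j-\sum_{i<j}Q_{ji}A_i)/q$ and $\eta$ is standard normal and independent of $A_{<j}$. In particular $A_j$ has a positive density. The events $\{A_j>c\}$ and $\{\eta>-z\}$ have the same probability, and pointwise
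\[
(1_{\{A_j>c\}}-1_{\{\eta>-z\}})(A_j-c)\ge0 .
\]
Taking expectations,
\[
\Cov(1_{\{A_j>c\}},A_j)\ \ge\ \Cov(1_{\{\eta>-z\}},A_j)=\varphi(z)/\sqrt q .
\]
With \eqref{fkg}, this gives $\partial z/\partial x=(\partial G/\partial x)/\varphi(z)\ge s$. Apply Lemma~\ref{compare} conditionally on $H=h$, and average over $h$:
\begin{equation}\label{step2}
I(X;A_j\mid H)\ \ge\ I(X;Y\mid H).
\end{equation}

\smallskip\noindent\emph{Step 3: Under full disclosure, $A_j$ is exactly as informative as $Y$.}
Let $Y'=(QA)_j/\sqrt q=sX+(Q\varepsilon)_j/\sqrt q$. The last term is standard normal and uncorrelated with $\varepsilon_i$ for $i<j$, so it is independent of $(X,A_{<j})$. Thus $(X,A_{<j},Y')$ has the law of $(X,A_{<j},Y)$. Given $A_{<j}$, the variables $Y'$ and $A_j$ determine each other. Hence
\begin{equation}\label{step3}
I(X;Y\mid A_{<j})=I(X;A_j\mid A_{<j}).
\end{equation}

\smallskip\noindent\emph{Step 4: Conclusion.}
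Given $X$, the variable $Y$ is independent of $(A_{<j},H)$. Given $A_{<j}$, the history is independent of $(X,Y)$. By the chain rule,
\[
I(X;Y\mid H)=I(X,A_{<j};Y\mid H)=I(A_{<j};Y\mid H)+I(X;Y\mid A_{<j}).
\]
Combining this with \eqref{step2} and \eqref{step3},
\[
I(X;A_j\mid H)\ \ge\ I(X;A_j\mid A_{<j})+I(A_{<j};Y\mid H).
\]
This proves the inequality. If equality holds in the proposition, then $I(A_{<j};Y\mid H)=0$. So, almost surely, the law of $Y$ given $H$ equals its law given $(A_{<j},H)$, which is its law given $A_{<j}$. These are the corresponding conditional laws of $sX$, convolved with $N(0,1)$. The normal characteristic function has no zeros and $s>0$, so the conditional laws of $X$ agree as well.
\end{proof}

\section{Proofs of Theorems \ref{anyrule} and \ref{expo}}\label{app-lower}

We first prove a necessary condition that serves both theorems. Call a schedule \emph{simple} if each expert has either one turn, or two turns $t$ and $t+2$ such that $t+1$ is another expert's only turn. The schedules in both theorems are simple.

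\begin{lemma}\label{necessary}
Let the covariance be generic, let $\pi$ have all exponential moments, and let $S$ be regular and strictly proper. Suppose the market with discount $k$ has a prompt equilibrium on a simple schedule. Let $i$ have turns $t$ and $t+2$, and put $J=J_t$, $K=J_{t+1}$ and $w=u_i^K/u_i^J$. Then for every real $c$ and every Borel set $B$,
\[
k(t+1)\,\E\bigl[1_{\{\theta_J\in B\}}D(P_K,P_K^{wc})\bigr]\ \le\ k(t)\,\E\bigl[1_{\{\theta_J\in B\}}D(P_J,P_J^{c})\bigr].
\]
\end{lemma}

\begin{proof}
By regularity, pooled posteriors and their fixed tilts have integrable scores. We first show, by induction on $r$, that $p_r=P_{J_r}$ almost surely. If $r=T$, or $r+1$ is a first turn, this is promptness. Otherwise $r+1$ is a second turn, so $r$ is some expert's only turn. The history is truthful so far and all weights are nonzero, so it reveals $A_{J_{r-1}}$. That expert's posterior is therefore $P_{J_r}$. Announcing $p_r$ instead costs him $k(r)\,\E D(P_{J_r},p_r)$, so $p_r=P_{J_r}$ by strict properness.

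Let $j$ be the expert at turn $t+1$. The vector $A_K$ has a positive Lebesgue density. So for almost every $a\in\R^K$ and almost every seed, $j$'s strategy answers the truthful history generated by $a_J$, and the signal $a_j$, with the pooled posterior of $a$.

Let $i$ deviate only when $\theta_J\in B$, an event she knows at turn $t$. She then predicts as if her signal were $A_i+c/u_i^J$, that is, she announces $P_J^c$. The altered signal vector still has an absolutely continuous law, so $j$ almost surely announces $P_K^{wc}$. From this she recovers $A_j$, and she announces $P_K$ at $t+2$. Her expected gain is the left-hand side of the stated inequality minus the right-hand side. In equilibrium it is not positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{anyrule}]
Suppose prompt equilibria exist along a sequence $\sigma\to\infty$. Realize the signals on one space as $A=X\one+\sigma\varepsilon$, with $\varepsilon\sim N(0,\Sigma)$. Scaling divides all weights by $\sigma^2$. So $w$ is unchanged, $\tau_J,\tau_K\to0$, and $\theta_J,\theta_K\to0$ almost surely.

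Put $d(c)=D(\pi,\pi_{c,0})$, and apply Lemma~\ref{necessary} with $k\equiv1$ and $B=[-1,1]$. By continuity, the integrand on the right is bounded and tends to $d(c)$. The integrand on the left is non-negative and tends to $d(wc)$. Bounded convergence and Fatou's lemma give $d(wc)\le d(c)$ for every $c$. Iterating, $d(1)\le d(w^{-r})$ for all $r\ge1$. Since $|w|>1$, the right-hand side tends to $d(0)=0$. But $\pi_{1,0}\ne\pi$, so $d(1)>0$ by strict properness. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{expo}]
The covariance of the $m$ panels is block diagonal. So weights are computed within panels, the covariance is generic, and the quantities $\tau_J$ add across panels. Under the normal prior, every pooled posterior $P_J$ is normal with variance $1/(\tau_0+\tau_J)$, and tilting by $c$ moves its mean by $c/(\tau_0+\tau_J)$. Hence $D(P_J,P_J^c)=c^2/(2(\tau_0+\tau_J))$.

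Let $t_r$ be the first turn of the Alice of panel $r$. By the last identity in \eqref{schur}, adding experts never lowers $\tau_J$. So $\tau_{J_{t_r}}\ge(r-1)\tau$ and $\tau_{J_{t_r+1}}\le r\tau$. Lemma~\ref{necessary}, with $B=\R$ and $c=1$, gives
\[
\frac{k(t_r)}{k(t_r+1)}\ \ge\ w^2\,\frac{\tau_0+\tau_{J_{t_r}}}{\tau_0+\tau_{J_{t_r+1}}}\ \ge\ w^2\,\frac{\tau_0+(r-1)\tau}{\tau_0+r\tau}.
\]
Since $k$ is non-increasing, $k(1)/k(T)$ is at least the product of these ratios over $r=1,\dots,m$. The product of the right-hand sides telescopes to $w^{2m}\tau_0/(\tau_0+m\tau)$.
\end{proof}

\end{document}
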